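# Instance-Optimal Selection from Infinitely Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinite-armed bandit, arms are drawn from an unknown reservoir, and a basic task is to return an arm from the best $\alpha$ fraction, up to a slack $\varepsilon\ge0$, with confidence $1-\delta$. The worst-case cost of this task is understood, but its cost on a given reservoir has remained open. We determine this cost for every reservoir, up to logarithmic factors and a constant rescaling of $\delta$. A single algorithm attains it without knowing the reservoir, and we show that any such algorithm must lose a logarithmic factor. The answer is built from the cost of approximate ranking, that is, of separating better arms from worse ones while a band of ranks is left undecided. It contains a term that earlier bounds miss: even on a fixed two-point reservoir, the optimal cost can grow like $\delta^{-2}$.

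## 1 Introduction

A learner must often choose among more candidates than it could try even once, as in hyperparameter search [LJD+18] or the recruitment of crowd workers [JHR16]. The infinite-armed bandit models this situation. At each step the learner either draws a new arm, whose mean comes from an unknown reservoir distribution, or pulls an arm that it already holds.

The best arm is out of reach in this model, so one asks for a *good* arm: one that at most a fraction $\alpha$ of the reservoir beats by more than $\varepsilon$ [RK17, AAKA18]. In the worst case this takes about $\log(1/\delta)/(\alpha\varepsilon^2)$ pulls [RLS19, GS23]. That bound is pessimistic for many reservoirs and vacuous when $\varepsilon=0$. Aziz et al. [AAKA18] sought the distribution-dependent answer. They proved a lower bound proportional to $\log(1/\delta)$ and an upper bound proportional to $\log^2(1/\delta)$, each a sum of inverse divergences between quantiles, and left the gap open. This paper determines the distribution-dependent sample complexity.

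**Contributions:** We define an explicit quantity $N_\delta(F)$ for each reservoir $F$, and give an algorithm that makes $\widetilde O(N_\delta(F))$ pulls in expectation. Every algorithm with error probability at most $\delta/32$ needs $\widetilde\Omega(N_\delta(F))$ pulls on $F$, even if it was designed for $F$. Neither $\alpha$ nor $\varepsilon$ is rescaled, and no regularity of $F$ is assumed. The factor $32$ can be dropped unless the complexity is already of order $1/(\alpha\delta^2)$. We also prove that instance optimality up to a constant factor is impossible.

**Motivation for undecided bands:** Suppose that a fraction $p<\alpha$ of the arms have mean near one and the rest have mean zero. An arm of the first kind is easy to find. To know that it is good, the learner must either order the arms near one, which may be arbitrarily expensive, or verify that there are not too many of them. The second option is a counting problem, whose cost depends on $\alpha-p$. To count cheaply on a general reservoir, we classify many arms with a wide band of ranks left undecided, and correct the count using fewer arms and narrower bands.

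**Related works:** Our starting point is the work of Heckel, Simchowitz, Ramchandran and Wainwright [HSRW18] on approximate ranking. We take from it the idea of leaving a band undecided, the expression for the cost of doing so, and the observation that random guessing can beat certification.

Telescoping over resolutions is the multilevel Monte Carlo method, which Giles and Haji-Ali [GH19] combined with adaptive sampling under a density assumption. Lee and Valiant [LV21] estimate the fraction of positive coins under a gap assumption, and Wang et al. [WBH+22] estimate quantiles of smooth reservoirs. Carpentier and Valko [CV15] study simple regret under a polynomial tail. The search for a rare good arm is treated in [MTN12, CK14, JHR16].

For finitely many arms, Katz-Samuels and Jamieson [KJ20] distinguish finding a good arm from verifying it, and Degenne and Koolen [DK19] treat problems with several correct answers as $\delta\to0$.

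## 2 Problem formulation and background

### 2.1 Reservoirs, ranks and gaps

A reservoir is a distribution $F$ on $\mathbb R$. Let $\mu:(0,1)\to\mathbb R$ be the nonincreasing, left-continuous function for which $\mu(U)\sim F$ when $U$ is uniform. Each new arm has an independent uniform *rank* $U$ and mean $\mu(U)$, both hidden. Pulling an arm of mean $x$ returns an independent $\mathcal N(x,1)$ reward. The gap between ranks $u<v$ is $\Delta_{u,v}:=\mu(u)-\mu(v)$.

### 2.2 The top-quantile identification problem

Fix $\alpha,\delta\in(0,1/2]$ and $\varepsilon\in[0,1]$. An arm of mean $x$ is *good* if $F((x+\varepsilon,\infty))\le\alpha$, and *bad* otherwise. In particular, every arm of rank at most $\alpha$ is good.

An algorithm draws and pulls arms adaptively, and may stop and return one of them. Let $\tau\le\infty$ be its number of pulls. The algorithm is *$\delta$-accurate* if, for every reservoir, it returns a bad arm with probability at most $\delta$. The instance complexity is
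$$T^*_\delta(F):=\inf\{\mathbb E_F[\tau]:\text{the algorithm is $\delta$-accurate}\}.$$
All bounds on the number of pulls are for $F$ supported on $[0,1]$. We write
$$\ell:=\log(e/\delta),\qquad \rho:=(1+\delta/2)\alpha,\qquad \sigma_j:=2^{-j}.$$
The symbols $c,C$ denote positive universal constants, and $\lesssim$ and $\asymp$ hide such constants.

### 2.3 Relation to approximate ranking

For $0<u<v<1$, define the cost of the band $[u,v]$ by
$$H_\varepsilon(u,v):=\int_0^1\big(\Delta_{\min(w,u),\,\max(w,v)}+\varepsilon\big)^{-2}\,dw,$$
with $1/0=\infty$. The Hamming-LUCB algorithm of [HSRW18] separates the best $un$ of $n$ items from the worst $(1-v)n$. Up to logarithms, its sample complexity is $n$ times the discrete version of $H_0(u,v)$.

Widening a band does not increase its cost. Moreover,
$$H_0\ge1,\qquad H_\varepsilon\ge1/4,\qquad H_\varepsilon(u,v)\ge(v-u)(\Delta_{u,v}+\varepsilon)^{-2}.\tag{1}$$

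## 3 Cutoff Descent: Algorithm and analysis

### 3.1 The Cutoff Descent algorithm

The algorithm looks for a level that few arms exceed, and then for an arm above that level. It uses two subroutines.

The first, $\mathrm{Test}(y,j,\xi)$, compares one arm with the level $y$ at resolution $\sigma_j$. Let $\omega=\log(2(j+1)/\xi)$. For $i=0,\dots,j$, it computes the average $\hat x_i$ of $\lceil2\omega4^i\rceil$ fresh pulls. It stops as soon as $|\hat x_i-y|>\sigma_i$ or $i=j$, and accepts if $\hat x_i>y$. For a test $\psi$, let $\Phi(\psi)$ be the probability that it accepts a new arm. The *null test* rejects without pulling.

The second, $\mathrm{Diff}(\psi,\psi')$, gives an upper confidence bound on $\Phi(\psi)-\Phi(\psi')$, using parameters $M,\lambda$ set below. It draws new arms and runs both tests on each, until $M\lambda$ pulls are spent. For each completed arm it records
$$Z=\mathbb 1\{\psi\text{ accepts}\}-\mathbb 1\{\psi'\text{ accepts}\}.$$
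Suppose that $n$ arms are completed, and let $\bar Z$ and $V$ be the averages of $Z$ and $|Z|$. The routine returns $\bar Z+\sqrt{2V\lambda/n}+6\lambda/n$, or $\infty$ if $n=0$.

> **Algorithm 1: Cutoff Descent**
>
> For rounds $r=4,5,\dots$, set $M=2^r$ and $\lambda=10r\ell$. Run the following descent with $(\alpha',\varepsilon')=(\alpha,\varepsilon)$, and then with $(\alpha',\varepsilon')=(\rho,0)$.
>
> Set $y_{-1}=0$, $\Psi_{-1}=\emptyset$ and $\bar\Phi(\text{null})=0$. For stages $j=0,\dots,\lfloor r/2\rfloor$:
>
> 1. **Count.** Let $\Psi_j$ consist of the tests $\mathrm{Test}(y,j,1/M)$ at the grid levels $y=y_{j-1}+i\sigma_j$, for integers $|i|\le20$. For each $\psi\in\Psi_j$, compute
> $$\bar\Phi(\psi)=\min_{\psi'\in\Psi_{j-1}\cup\{\text{null}\}}\big\{\bar\Phi(\psi')+\mathrm{Diff}(\psi,\psi')\big\}.$$
> 2. **Certify.** A grid level is *certified* if its test satisfies $\bar\Phi+1/M\le\alpha'$. Let $y_j$ be the lowest certified level. If there is none, abandon the descent.
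> 3. **Search.** Draw new arms, with a total budget of $M\lambda$ pulls. Screen each with $\mathrm{Test}(y_j+4\sigma_j-\varepsilon',j,1/(M\lambda))$. If it is accepted, verify it with $\mathrm{Test}(y_j+2\sigma_j-\varepsilon',j,e^{-\lambda})$. Stop and return the first arm that passes both.

### 3.2 Guarantees and optimality of Cutoff Descent

The complexity is $N_\delta(F):=\min(N_1,N_2)$, where
$$N_1:=\inf_{0<b\le\alpha/4}\Big(\frac1b+\frac{\ell}{\alpha}\Big)H_\varepsilon(b,\alpha/2),$$
$$N_2:=\ell\inf_{0<s\le\alpha/4}\ \sup_{s\le h\le\alpha/4}\ \frac{h}{s^2}\,H_0(k_s-h,k_s+h),\qquad k_s:=\rho-2s.$$

The two terms describe two ways to succeed. In $N_1$, the learner finds an arm of rank at most $b$ and shows that it stands clear of rank $\alpha/2$. Only the second step pays for confidence. In $N_2$, the learner uses a gap at distance about $s$ from rank $\rho$, and must count the arms above it to precision $s$. A band of width $h$ contributes variance of order $h$ to this count, and so requires $h/s^2$ arms.

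**Theorem 1.** *Cutoff Descent is $\delta$-accurate. For every $F$ on $[0,1]$, with $N=N_\delta(F)$, it satisfies*
$$\mathbb E_F[\tau]\le CN\log^6N.$$
*It also satisfies $\mathbb E_F[\tau]\le C\bar H\log^6(2+\bar H)\log(e/\delta)$, where $\bar H=H_\varepsilon(\alpha/4,\alpha/2)/\alpha$.*

The second bound is distribution-dependent and linear in $\log(1/\delta)$, and $\bar H\le1/(\alpha\varepsilon^2)$. The proof uses only sub-Gaussian tails and a monotone coupling of the rewards. It therefore also covers Bernoulli rewards, and hence Borda scores observed through comparisons with random opponents.

Our next result shows that no third way to succeed is substantially cheaper.

**Theorem 2.** *For every $F$ on $[0,1]$, with $N=N_\delta(F)$,*
$$T^*_{\delta/32}(F)\ge cN/\log^3N.$$
*If $N=\infty$, then $T^*_{\delta/32}(F)=\infty$.*

Combining the theorems, Cutoff Descent satisfies, on every reservoir on $[0,1]$,
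$$\mathbb E_F[\tau]\le C\,T^*\log^9(2+T^*),\qquad T^*=T^*_{\delta/32}(F).\tag{2}$$
Appendix A shows that (2) also holds with $T^*=T^*_\delta(F)$, provided that $\delta\le1/64$ and $N_{32\delta}(F)\le10^{-4}/(\alpha\delta^2)$.

### 3.3 The price of adaptation

We have not optimized the exponent in (2), but it cannot be smaller than one.

**Theorem 3.** *Let $\alpha=1/2$ and $\varepsilon=0$. For every sufficiently large $M$, there is a finite family of reservoirs on $[0,1]$ with the following properties.*

1. *Each member satisfies $T^*_\delta(F)\le C(M+\sqrt M\log(M/\delta))$ for all $\delta$.*
2. *Every $1/8$-accurate algorithm makes at least $cM\log M$ pulls in expectation on some member.*

### 3.4 Random guessing

Let $\varepsilon=0$, and let $F$ have mass $p$ at one and the rest at zero. Then $H_0(u,v)$ equals one if $u\le p<v$, and is infinite otherwise. Substituting into the definitions gives
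$$N_\delta(F)\asymp\frac1p+\frac{\alpha\ell}{(\rho-p)^2}\quad\text{for }0<p<\rho,\qquad N_\delta(F)=\infty\quad\text{for }p\ge\rho.$$
All nonzero gaps equal one, so a sum of inverse squared gaps cannot account for the second term. At $p=\alpha$, Theorems 1 and 2 show that $T^*_\delta(F)$ is of order $1/(\alpha\delta^2)$, up to logarithms, for all $\delta\le1/64$.

For $\alpha<p<\rho$, an arbitrarily small perturbation of the top arms makes some of them bad. No arm can then be certified individually. The algorithm stops nevertheless, because a random top arm is bad with probability at most $\delta/2$. This is the purpose of the second descent.

## 4 Proofs

### 4.1 Proof of Theorem 1

Call a run of a test on an arm of mean $x$ *clean* if $|\hat x_i-x|\le\sigma_i$ at every step.

**Lemma 1.** *A run of $\mathrm{Test}(y,j,\xi)$ is clean with probability at least $1-\xi$. A clean run rejects if $x\le y-\sigma_j$, and accepts if $x>y+\sigma_j$. The number of pulls is always $O(\omega\sigma_j^{-2})$, and its expectation is at most*
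$$C\omega\big(1+(\sigma_j+|x-y|)^{-2}+\xi\sigma_j^{-2}\big).$$
*The probability of passing two given tests within a given number of pulls is nondecreasing in $x$.*

We also use the empirical Bernstein inequality [AMS09, Thm. 1]. For $n$ i.i.d. variables in an interval of length $a$, with empirical variance $\hat V$, the sample mean is within $\sqrt{2\hat V\lambda/n}+3a\lambda/n$ of the mean with probability at least $1-3e^{-\lambda}$.

Apply it, conditionally on the past, to $Z$ and $|Z|$, for every call to Diff and every $n\le M\lambda$. In both cases $\hat V\le V$. Write $p=\mathbb E|Z|$. The inequality for $|Z|$ gives $V\le2p+8\lambda/n$, and the inequality for $Z$ then gives
$$0\le\mathrm{Diff}(\psi,\psi')-\big(\Phi(\psi)-\Phi(\psi')\big)\lesssim\sqrt{p\lambda/n}+\lambda/n.\tag{3}$$
Round $r$ has at most $2r$ stages, each with at most $41\cdot42$ calls. Hence the probability that (3) fails in round $r$, or that some verification in it is not clean, is at most
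$$21000\,rM\lambda e^{-\lambda}\le21000\,r2^re^{-5r}\delta.$$
The sum over $r\ge4$ is below $\delta/100$.

**Accuracy.** When (3) holds, induction gives $\bar\Phi\ge\Phi$ for every test. By Lemma 1, the cutoff $t=y_j+\sigma_j$ then satisfies
$$F((t,\infty))\le\alpha'.\tag{4}$$
An arm accepted by a clean verification has mean greater than $t-\varepsilon'$. In the first descent, (4) shows that it is good. In the second, (4) shows that its rank is at most $\rho$.

It remains to bound the probability of returning a rank in $(\alpha,\rho]$. Condition on the past at a moment when a search draws a new arm, and let $\varphi(x)$ be the probability that this arm is returned if its mean is $x$. By Lemma 1, $\varphi$ is nondecreasing, so
$$\int_\alpha^\rho\varphi(\mu(w))\,dw\le\frac{\rho-\alpha}{\alpha}\int_0^\alpha\varphi(\mu(w))\,dw\le\frac\delta2\,\mathbb P[\text{this arm is returned}\mid\text{past}].$$
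At most one arm is returned. Summing over all draws gives at most $\delta/2$, so the total error probability is below $\delta$.

**Number of pulls.** We treat two cases together.

- *Case I.* Fix $b\le\alpha/4$ and consider the first descent. Set $(u,v)=(b,\alpha/2)$ and $B=H_\varepsilon(u,v)/\alpha$.
- *Case II.* Fix $s\le\alpha/4$ and $k\in[\alpha/2,\rho-3s/2]$, a range that contains $k_s$, and consider the second descent. Set $(u,v)=(k-s,k+s)$ and $B=\sup_{s\le h\le\alpha/4}hs^{-2}H_0(k-h,k+h)$.

In both cases let $A=H_{\varepsilon'}(u,v)/u$, and assume that $B<\infty$. In Case II we have $u\ge s$, so $A\le B$. We show that, for a large constant $C_0$, any round with
$$M\ge C_0\big(r^4B+A\log(e\ell)/\ell\big)\tag{5}$$
returns an arm with probability at least $7/8$, given that it is reached.

Define
$$z=\mu(u)+\varepsilon',\qquad D=z-\mu(v),\qquad\Gamma(\sigma)=\int\frac{dF(x)}{(\sigma+|x-z|)^2}.$$
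By (1), $D^{-2}\le4B$. Let $j^*$ be the first index with $\sigma_{j^*}\le D/10$. Then $\sigma_{j^*}>D/20$, and (5) gives $j^*\le r/2$. For $D/20\le\sigma\le1$,
$$1/9\le\Gamma(\sigma)\lesssim H_{\varepsilon'}(u,v).\tag{6}$$
The upper bound holds because $\Delta_{\min(w,u),\max(w,v)}+\varepsilon'\le2D+|\mu(w)-z|$.

Call stage $j\le j^*$ *centered* if $|y_{i-1}-z|\le10\sigma_i$ for all $i\le j$. Stage $0$ is centered. The grid of a centered stage spans at least $[z-10\sigma_j,z+10\sigma_j]$, and every non-null test used in that stage has its level within $60\sigma_j$ of $z$.

By Lemma 1, a call to Diff in a centered stage spends $O(r\Gamma(\sigma_j))$ pulls per arm in expectation. There are $O(r)$ such calls. By Markov's inequality, with probability at least $0.99$ each completes at least $cM\lambda/(r^2\Gamma(\sigma_j))$ arms. On this event, (3) bounds the error of each call by
$$C\Big(r\sqrt{p\,\Gamma(\sigma_j)/M}+r^2\Gamma(\sigma_j)/M\Big).\tag{7}$$

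**Lemma 2.** *Suppose that (5) holds and that (7) bounds the error of every call in a centered stage. Then in a centered stage $j$, every grid level $y\ge\mu(v)+\sigma_j$ is certified.*

Given Lemma 2, a centered stage has $y_j\le z+2\sigma_j$. If also $y_j\ge z-5\sigma_j$ and $j<j^*$, the next stage is centered. In a centered stage $j^*$, a grid level in $[z-7\sigma_{j^*},z-6\sigma_{j^*}]$ is certified. Thus, unless the algorithm stops earlier, it reaches a centered stage with $y_j<z-5\sigma_j$.

Consider the first $\lceil4/u\rceil$ arms of the search in the first such stage, ignoring the budget for now. One of them has rank at most $u$, except with probability $e^{-4}$. Their tests are all clean, except with probability $O(1/(uM\lambda))=O(A/(M\lambda))$. On these events, an arm of rank at most $u$ passes the screen, and the first arm to pass the screen also passes verification.

By Lemma 1 and (6), the screens cost $O(A(r+\log\ell))$ in expectation. The single verification costs $O(\lambda B)$. By (5) and Markov's inequality, the search succeeds within its budget with probability at least $0.95$. The total failure probability of the round is therefore below $1/8$.

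Round $r$ makes $O(r^22^r\ell)$ pulls. Let $r^*$ be the first round from which (5) always holds. Then $r^*\lesssim\log(2+A+B)$, and summing over rounds gives
$$\mathbb E[\tau]\lesssim(r^*)^22^{r^*}\ell\lesssim B\ell\log^6(2+A+B)+A\log(e\ell)\log^2(2+A+B).\tag{8}$$
Optimizing over $b$ and $s$, with $k=k_s$, gives the first bound of the theorem, since $\ell\lesssim N$. Taking $b=\alpha/4$ gives the second. ∎

#### 4.1.1 Proof of Lemma 1

Each step violates cleanliness with probability at most $2e^{-\omega}=\xi/(j+1)$. A clean run that stops early reports the sign of $x-y$ correctly. At step $j$, its average is within $\sigma_j$ of $x$. This proves the claims about the outcome.

A clean run stops no later than the first $i$ with $2\sigma_i<|x-y|$. Summing the geometrically growing batch sizes gives the bounds on the number of pulls.

Finally, couple runs at different means by using the same noise in each batch. Raising the mean raises every average. An accepting run therefore remains accepting, and stops no later. ∎

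#### 4.1.2 Proof of Lemma 2

Let $\psi$ be the test at a grid level $y\ge\mu(v)+\sigma_j$. It accepts an arm of rank at least $v$ with probability at most $1/M$, so $\Phi(\psi)\le v+1/M$.

**Case I.** Compare $\psi$ with the null test. By (1) and (5), we have $1/M\le\alpha/8$, so $p\le\alpha$. By (6), $\Gamma(\sigma_j)\lesssim\alpha B$. Hence (7) is at most $\alpha/4$, and $\bar\Phi(\psi)+1/M\le\alpha$.

**Case II.** Here $z=\mu(u)$, and $1/M\le s/8$ because $B\ge1/s$. For a test $\psi'$, let $\mathrm{dis}(\psi')$ be the probability that its outcome on a new arm differs from $\mathbb 1\{U\le u\}$. In any call to Diff, $p$ is at most the sum of the two values of $\mathrm{dis}$.

Let $q(\sigma)$ be the smaller of the lengths of the intervals
$$\{w\le u:\mu(w)\le z+3\sigma\}\quad\text{and}\quad\{w>u:\mu(w)>z-4\sigma\}.$$
We claim that, for $D/20\le\sigma\le1$,
$$(q(\sigma)+s)\,\Gamma(\sigma)\lesssim Bs^2.\tag{9}$$
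By (6), $\Gamma(\sigma)\lesssim H_0(u,v)\le Bs$. This proves (9) when $q=q(\sigma)\le4s$.

Otherwise, set $h=\min(q/2,\alpha/4)$. Then $h\ge s$, and $h\ge q/5$ because $q\le u\le5\alpha/4$. The band $[k-h,k+h]$ contains $u$ and lies inside $(u-q,u+q)$. Its means therefore lie in an interval of length $7\sigma$ containing $z$, so $H_0(k-h,k+h)\ge\Gamma(\sigma)/49$. The definition of $B$ now gives (9).

The grid of each stage $i\le j$ has one level in $[z+\sigma_i,z+2\sigma_i]$ and one in $[z-3\sigma_i,z-2\sigma_i]$. In a clean run, the first test can differ from $\mathbb 1\{U\le u\}$ only on the first interval in the definition of $q(\sigma_i)$, and the second test only on the second. Thus one of them, call it $\psi_i$, has
$$\mathrm{dis}(\psi_i)\le q(\sigma_i)+1/M.$$
Let $\psi_{-1}$ be the null test. Since $q(1)=\min(u,1-u)$, we have $\mathrm{dis}(\psi_{-1})=u\le2q(\sigma_0)$.

By (9) and $\Gamma(\sigma_i)\le4\Gamma(2\sigma_i)$, the call $\mathrm{Diff}(\psi_i,\psi_{i-1})$ has $p\,\Gamma(\sigma_i)\lesssim Bs^2$. Summing (7) along this chain yields
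$$\bar\Phi(\psi_{j-1})-\Phi(\psi_{j-1})\lesssim sr^2\sqrt{B/M}.$$

For the last step, let $g=\rho-\Phi(\psi)$. Since $v\le\rho-s/2$, we have $g\ge s/4$. Moreover,
$$\mathrm{dis}(\psi)=2\,\mathbb P[\psi\text{ accepts},\,U>u]+u-\Phi(\psi)\le4s+2/M+g\lesssim g.$$
By (7) and (9), the call $\mathrm{Diff}(\psi,\psi_{j-1})$ has error $O(gr\sqrt{B/M})$. For large $C_0$ the total error is at most $g/2$, and $1/M\le g/2$. Therefore $\bar\Phi(\psi)+1/M\le\rho$. ∎

### 4.2 Proof of Theorem 2

Fix a $\delta/32$-accurate algorithm with $\mathbb E_F[\tau]<\infty$. Its probability of stopping without a pull does not depend on the reservoir. On an atomless reservoir such a stop errs with probability at least $1/2$, so $\mathbb E_F[\tau]\ge1/2$.

Let $T=\lceil8\,\mathbb E_F[\tau]\rceil$. It suffices to prove $N\lesssim T\log^3N$ for every finite $N$ with $4\le N\le N_\delta(F)$. We may assume that $T\le c_0N/\log N$ for a small constant $c_0$.

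Halt the algorithm without output if it attempts more than $T$ pulls. It then uses at most $T+1$ arms, numbered in order of first use. Let $n_i$ be the number of pulls of arm $i$, and let $I$ be the returned arm. The *transcript* consists of the rewards and the internal randomness. Expectations are under $F$ unless indicated otherwise.

Let $p_i(x)$ be the likelihood of the rewards of arm $i$ under mean $x$. For reservoirs $G,G'$, define
$$L_i(G)=\frac{\int p_i\,dG}{\int p_i\,dF},\qquad d(G,G')^2=\mathbb E\sum_i\Big(\sqrt{L_i(G)}-\sqrt{L_i(G')}\Big)^2.$$
We identify a number $x$ with the point mass at $x$. Drawing only arm $i$ from $G$ changes the law of the transcript by the density $L_i(G)$, so $\mathbb E[L_i(G)]=1$. Drawing all arms from $G$ changes it by $\prod_iL_i(G)$.

The function $d$ obeys the triangle inequality. Since $(\sqrt a-\sqrt b)^2$ is jointly convex, every coupling $\pi$ of $G$ and $G'$ satisfies
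$$d(G,G')^2\le\int d(x,y)^2\,d\pi(x,y).\tag{10}$$

We need three lemmas. The first shows that the band cost limits what any algorithm learns about means inside the band. The second shows that the returned arm is not exceptionally good. The third constructs a nearby reservoir in which it is bad.

**Lemma 3.** *For $\eta\ge0$ and $x,y\in[\mu(v),\mu(u)+\eta]$, we have $d(x,y)^2\le2T/H_\eta(u,v)$. For all $x,y\in[0,3]$, we have $d(x,y)^2\le18T$.*

**Lemma 4.** *Let $b_0=\alpha/(64\ell)$ and $x_0=\mu(b_0)$. The event $\mathcal E$ that an arm of mean at most $x_0$ is returned has probability at least $1/2$.*

**Lemma 5.** *There are a reservoir $G$ and a number $\theta$ with $\max(\delta/4,1/(3N))\le\theta\le1/4$ such that*
$$G((x_0+\varepsilon,\infty))\ge(1+2\theta)\alpha,\qquad d(F,G)^2\lesssim T\ell\log(N)/N.$$

Given these lemmas, set $G'=(1-\theta)G+\theta F$. Since $(1-\theta)(1+2\theta)>1$, every arm of mean at most $x_0$ is bad under $G'$. On the event that an arm is returned, let $\Lambda=\sum_{i\ne I}\log L_i(G')$. Under $F$, the posterior law of the mean of arm $i$ is $L_i(x)\,dF(x)$. Using $G'\ge\theta F$, we obtain
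$$\frac\delta{32}\ge\mathbb E\Big[\mathbb 1\{\text{output}\}\,e^\Lambda\int_{x\le x_0}L_I(x)\,dG'(x)\Big]\ge\theta\,\mathbb E[\mathbb 1_{\mathcal E}\,e^\Lambda].\tag{11}$$

We next bound the negative part $\Lambda_-$. For $L\ge\theta$,
$$L-1-\log L\le\big(5+4\log(1/\theta)\big)(\sqrt L-1)^2.$$
For $L\ge1/4$, this follows from $-\log\sqrt L\le1/\sqrt L-1$. For $L<1/4$, the left side is at most $\log(1/\theta)$.

Put $\kappa=(5+4\log(1/\theta))\,d(F,G)^2$ and $S=\sum_i\log L_i(G')$. Convexity gives $d(F,G')\le d(F,G)$, and $L_i(G')\ge\theta$. Hence the Kullback–Leibler divergence $-\mathbb E[S]$ is at most $\kappa$. Pinsker's inequality gives
$$\mathbb E[S_+]\le\mathbb E[(e^S-1)_+]\le\sqrt\kappa,$$
so $\mathbb E[S_-]\le\kappa+\sqrt\kappa$. Also $(\log L_I)_+\le2|\sqrt{L_I}-1|$, whose expectation on $\mathcal E$ is at most $2\sqrt\kappa$. Therefore $\mathbb E[\mathbb 1_{\mathcal E}\Lambda_-]\le\kappa+3\sqrt\kappa$.

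Jensen's inequality conditional on $\mathcal E$, together with Lemma 4 and $6\sqrt\kappa\le\frac12+18\kappa$, yields
$$\mathbb E[\mathbb 1_{\mathcal E}e^\Lambda]\ge\tfrac12e^{-2\kappa-6\sqrt\kappa}\ge\tfrac14e^{-20\kappa}.$$
Substituting into (11),
$$20\kappa\ge\log(8\theta/\delta)\ge\max\{\log2,\ \ell-\log(1/\theta)\}.$$
Since $\theta\ge1/(3N)$, this gives $\ell\lesssim\kappa\log N\lesssim T\ell\log^3(N)/N$, as required. ∎

#### 4.2.1 Proof of Lemma 3

Let $\mathbb P_{i,z}$ be the law of the transcript when arm $i$ has mean $z$ and the other arms are drawn from $F$. Its density with respect to $\mathbb P_F$ is $L_i(z)$. The squared Hellinger distance is at most the Kullback–Leibler divergence. Computing the latter by the chain rule, as in [KCG16], gives
$$\mathbb E\big(\sqrt{L_i(x)}-\sqrt{L_i(z)}\big)^2\le\mathrm{KL}(\mathbb P_{i,z},\mathbb P_{i,x})=\tfrac12(x-z)^2\,\mathbb E_{i,z}[n_i].$$
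Let $n(z)=\sum_i\mathbb E_{i,z}[n_i]$, so that $\int n\,dF\le T$. Summing over $i$ and using the triangle inequality through $z$, we get
$$d(x,y)^2\le\big((x-z)^2+(y-z)^2\big)\,n(z)\quad\text{for every }z.$$

For the first claim, assume $x\ne y$ and take $z=\mu(w)$. Both $|x-z|$ and $|y-z|$ are at most $\Delta_{\min(w,u),\max(w,v)}+\eta$. Divide by the square of this quantity and integrate over $w$. For the second claim, bound both distances by $3$ and integrate. ∎

#### 4.2.2 Proof of Lemma 4

Let $f(x)=\mathbb E[\mathbb 1\{\text{output}\}L_I(x)]$. The rank of the returned arm has sub-probability density $f(\mu(w))$. The triangle inequality in $L^2$ gives $|\sqrt{f(x)}-\sqrt{f(y)}|\le d(x,y)$.

Some $w_0\in[\alpha/4,\alpha/2]$ has $f(\mu(w_0))\le4/\alpha$. For $w\le\alpha/4$, Lemma 3 and $N\le N_1$ therefore give
$$f(\mu(w))\le\frac8\alpha+\frac{4T}{H_\varepsilon(w,\alpha/2)}\le\frac8\alpha+\frac{4T}N\Big(\frac1w+\frac\ell\alpha\Big).$$
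With probability at least $7/8$, none of the $T+1$ arms has rank below $1/(8(T+1))$. Integrating over the remaining ranks up to $b_0$, the probability of returning a rank at most $b_0$ is bounded by
$$\frac18+\frac18+\frac{4T}N\big(\log(8(T+1))+1\big)\le\frac38$$
when $c_0$ is small. By Markov's inequality, there is no output with probability at most $1/8$. ∎

#### 4.2.3 Proof of Lemma 5

Put $B=N/\ell$. From $N\le N_1$ we get $H_\varepsilon(b_0,\alpha/2)\ge\alpha B/65$. By monotone convergence, some $\eta\in(\varepsilon,2]$ has $H_\eta(b_0,\alpha/2)\ge\alpha B/130$. Set $x^*=x_0+\eta$. Lemma 3 gives
$$d(x,y)^2\lesssim T/(\alpha B)\quad\text{for }x,y\in[\mu(\alpha/2),x^*].\tag{12}$$

Let $s_i=3^{-i-1}(\rho-\alpha/2)$, so that $\alpha/6\le s_0\le\alpha/4$. The bands $[\rho-3s_i,\rho-s_i]$ are adjacent, and the first begins at $\alpha/2$. Call band $i$ *flat* if
$$H_0(\rho-3s_i,\rho-s_i)\ge Bs_i/8.$$
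Let $m$ be the first index for which $s_m\le1/B$ or band $m$ is not flat. Write $s=s_m$ and $k=\rho-2s$. Then $m\lesssim\log N$ and $s\ge\min(\alpha/6,1/(3B))$.

To *raise* a rank $w$ means to replace its mean by $\mu^*(w)=\max(\mu(w),x^*)$. For $w$ in a band $i<m$, apply Lemma 3 to the flat bands $i,i-1,\dots,0$, and then use (12). This gives
$$d(\mu(w),x^*)\lesssim\sum_{i'\le i}\sqrt{\frac T{Bs_{i'}}}+\sqrt{\frac T{\alpha B}}\lesssim\sqrt{\frac T{Bs_i}}.$$
Band $i$ has length $2s_i$, and (12) covers the ranks below $\alpha/2$. Hence
$$\int_0^{\rho-3s}d(\mu(w),\mu^*(w))^2\,dw\lesssim(m+1)T/B.\tag{13}$$
Raising these ranks places mass $\rho-3s$ at or above $x^*$. We obtain a further $4s$ in one of two ways.

**Case 1: $s\le1/B$.** Let $G$ result from raising all ranks up to $\rho+s$. By the second part of Lemma 3, the additional ranks contribute at most $72T/B$ to (10).

**Case 2: $s>1/B$.** Then band $m$ is not flat. Since $N\le N_2$, some $h\in[s,\alpha/4]$ satisfies
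$$hH_0(k-h,k+h)\ge Bs^2/2.$$
As $H_0(k-h,k+h)\le H_0(k-s,k+s)<Bs/8$, we have $h>4s$.

Let $\nu_+$ and $\nu_-$ be the laws of $\mu(w)$ for $w$ uniform on $(k-h,k-s)$ and on $(k,k+h)$, respectively. Then $G_1=F+4s(\nu_+-\nu_-)$ is a reservoir. It corresponds to a density on ranks that is at most $3$ and gives mass $\rho+s$ to $(0,\rho-3s)$.

Write $L_\pm=L_i(\nu_\pm)$. From $F\ge\frac h2(\nu_++\nu_-)$ we get $L_++L_-\le2/h$, and so
$$\big(1-\sqrt{L_i(G_1)}\big)^2\le16s^2(L_+-L_-)^2\le\frac{64s^2}h\big(\sqrt{L_+}-\sqrt{L_-}\big)^2.$$
By (10) and Lemma 3,
$$d(F,G_1)^2\le\frac{128s^2T}{hH_0(k-h,k+h)}\le\frac{256T}B.$$
Let $G$ result from $G_1$ by raising the ranks below $\rho-3s$. By (10) and (13), $d(G_1,G)^2\lesssim(m+1)T/B$.

In both cases $d(F,G)^2\lesssim T\log(N)/B$ and $G([x^*,\infty))\ge\rho+s$. The choice $\theta=\delta/4+s/(2\alpha)$ has the stated properties. ∎

### 4.3 Proof of Theorem 3

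Let $J=\lfloor\frac14\log_2M\rfloor$. For $j=1,\dots,J$, let $F_j$ have mass $b_j=4^j/M$ at $\sigma_j$ and the rest at zero.

**Part 1.** Fix $j$ and write $\sigma=\sigma_j$, so that $\sigma^{-2}\le\sqrt M$. We describe a two-phase algorithm.

In attempt $m=1,2,\dots$ of the first phase, draw $\lceil C(m+\ell)\rceil$ arms and pull each $64/\sigma^2$ times. Proceed once at most a quarter of the averages exceed $\sigma/4$. If $F((\sigma/2,\infty))>1/2$, Hoeffding's inequality shows that the algorithm ever proceeds with probability at most $\delta/2$. On $F_j$, each attempt succeeds with probability at least $1/2$, so the expected cost is $O(\ell/\sigma^2)$.

The second phase is a sequential search as in [MTN12]. For the $i$th new arm, let $S$ be the running sum of the rewards, each reduced by $3\sigma/4$. Discard the arm when $S\le-1/\sigma$, and return it when $S\ge(2/\sigma)\log(4i^2/\delta)$.

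For a mean of at most $\sigma/2$, the process $e^{\sigma S/2}$ is a supermartingale. Such an arm is therefore returned with total probability at most $\sum_i\delta/(4i^2)<\delta/2$, and the algorithm is $\delta$-accurate. For mean $\sigma$, the process $e^{-\sigma S/2}$ is a martingale, so the arm is discarded with probability at most $e^{-1/2}$. By Wald's identity, the expected cost on $F_j$ is
$$O\big(\sigma^{-2}/b_j+\sigma^{-2}\log(M/\delta)\big)=O\big(M+\sqrt M\log(M/\delta)\big).$$

**Part 2.** Truncate the algorithm at $T=\lceil4\max_j\mathbb E_{F_j}[\tau]\rceil$ pulls. Let $\mathbb P_j$ be the law of the transcript under $F_j$, and $\mathbb P_0$ its law when all means are zero.

Under $\mathbb P_j$, there is an output with probability at least $3/4$. Under $\mathbb P_0$, this probability is at most $1/4$. Indeed, for the uniform reservoir on $[0,\eta]$, the ranks become independent of the transcript as $\eta\to0$, so the error probability tends to $\frac12\mathbb P_0[\text{output}]$. Pinsker's inequality now gives $\mathrm{KL}(\mathbb P_0,\mathbb P_j)\ge1/2$.

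Under $\mathbb P_0$, realize the rewards of arm $i$ as increments of a Brownian motion $W_i$. Given the other arms and the internal randomness, $n_i$ is a bounded stopping time. Set
$$L_{ij}=\exp\big(\sigma_jW_i(n_i)-\sigma_j^2n_i/2\big),\qquad W_i^*=\sup_{t\le n_i}W_i(t).$$
Let $\phi(x)=x-\log(1+x)$. We have $\phi(x)\le x^2$ for $x\ge-1/2$, and $\phi(x)\le x$ for $x\ge0$. Since $\mathbb E_0[L_{ij}]=1$,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)=\sum_i\mathbb E_0\big[\phi(b_j(L_{ij}-1))\big]\le Tb_j^2+b_j\sum_i\mathbb E_0\big[L_{ij}\mathbb 1\{L_{ij}>2\}\big].$$
Optional stopping, at the time when the exponential martingale first reaches $2$, bounds the last expectation by $2\,\mathbb P_0[W_i^*\ge2^j\log2]$. Furthermore,
$$\sum_j4^j\,\mathbb 1\{W_i^*\ge2^j\log2\}\le3(W_i^*)^2,\qquad\mathbb E_0[(W_i^*)^2]\le4\,\mathbb E_0[n_i],$$
where the second bound is Doob's inequality. Summing over $j$ and using $\sum_jb_j^2\le2/M$ gives $J/2\le26T/M$. ∎

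## 5 Discussion

On every reservoir, the cost of finding a top-quantile arm is governed by the cheaper of two certificates. One exhibits an arm that stands clear of the others. The other counts the arms above a gap and guesses among them. Both are priced by the cost of an approximate ranking.

Several questions remain. The optimal exponent of the logarithm in (2) lies between one and nine. When the complexity is at least of order $1/(\alpha\delta^2)$, our comparison loses a constant factor in $\delta$, and Section 3.4 shows that such a factor can decide whether the cost is finite. It would also be useful to extend the characterization to returning several good arms.

## A Proof of equation (2) without rescaling $\delta$

Let $\delta\le1/64$, and suppose that $N'=N_{32\delta}(F)\le10^{-4}/(\alpha\delta^2)$. Theorem 2 gives $T^*_\delta(F)\gtrsim N'/\log^3N'$. It therefore suffices to show that Cutoff Descent, run with parameter $\delta$, makes $O(N'\log^6N')$ pulls in expectation.

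In the definition of $N'$, choose $b$ or $s$ with objective at most $2N'$. Note that $\log(e/\delta)\asymp\log(e/(32\delta))$. If the choice is $b$, then (8) applies in Case I.

If the choice is $s$, the term $h=\alpha/4$ and $H_0\ge1$ give $2N'\ge\alpha/(4s^2)$. Hence $s\ge35\alpha\delta$. The center $k=(1+16\delta)\alpha-2s$ then lies in $[\alpha/2,\rho-3s/2]$, so (8) applies in Case II. ∎
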